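\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Maximal monotonicity and the duality product\\ without interior points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a convex function which, together with its conjugate, majorizes the
duality product of a Banach space. Marques Alves and Svaiter proved that it
defines a maximal monotone operator if the cone generated by the projection of
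its domain is a closed subspace. We replace this assumption by a weaker one, in
a theorem which also contains their criterion based on the bidual. In separable
$L^1$-preduals, such as $C[0,1]$, the new condition describes exactly the closed
convex sets whose presence in the projected domain forces maximality. A closed
subspace of an $L^1$-predual has this property if and only if the quotient by it
is reflexive. The corresponding statement for $\ell^1$ is false.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, regarded as
a subspace of $X^{**}$. For $z=(x,p)$ and $w=(y,q)$ in $X^{**}\times X^*$ we
write
\[
 \pi(z):=\inner{x}{p},\qquad [z,w]:=\inner{x}{q}+\inner{y}{p},
\]
so that $\pi(z+w)=\pi(z)+[z,w]+\pi(w)$. Operators are identified with their
graphs. Thus $T\subset X\times X^*$ is \emph{monotone} if $\pi(z-w)\geq0$ for
all $z,w\in T$, and \emph{maximal monotone} if, in addition, it has no proper
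monotone extension.

For a proper function $h:X\times X^*\to\R\cup\{+\infty\}$ and
$w=(y,q)\in X^{**}\times X^*$, let
\[
 \J h(w):=h^*(q,y)=\sup_{z\in X\times X^*}\,[z,w]-h(z).
\]
We also set
\[
 P(h):=\{x\in X\mid h(x,p)<\infty\text{ for some }p\},\qquad
 T_h:=\{w\in X\times X^*\mid \J h(w)=\pi(w)\},
\]
and $\cone C:=\bigcup_{\lambda>0}\lambda C$. The weak-star closure in $X^{**}$
of a set $C\subset X$ is denoted by $\widetilde C$.

The \emph{Fitzpatrick family} $\F_T$ of a maximal monotone operator $T$ consists
of the convex lower semicontinuous (l.s.c.) functions on $X\times X^*$ which
majorize $\pi$ and agree with $\pi$ on $T$. It has a least element, the
Fitzpatrick function $\varphi_T$~\cite{Fitz}, and it is invariant under
$\J$~\cite{BS02}. Hence each of its members satisfies
\begin{equation}\label{eq:basic}
 h\geq\pi\quad\text{and}\quad \J h\geq\pi\qquad\text{on }X\times X^*.
\end{equation}
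The following three theorems go in the opposite direction. In each of them $h$
is proper, convex and satisfies~\eqref{eq:basic}.

\begin{theorem}[{Burachik and Svaiter \cite[Theorem 3.1]{BS03}}]\label{th:bs}
If $X$ is reflexive, then $T_h$ is maximal monotone.
\end{theorem}

\begin{theorem}[{Marques Alves and Svaiter \cite[Corollary 4.4]{MS08}}]\label{th:ni}
If $\J h\geq\pi$ on $X^{**}\times X^*$, then $T_h$ is maximal monotone.
\end{theorem}

\begin{theorem}[{Marques Alves and Svaiter \cite[Theorem 3.1]{MS}}]\label{th:ms}
If $\cone P(h)$ is a closed subspace of $X$, then $T_h$ is maximal monotone.
\end{theorem}

Voisei~\cite[Remark 11]{Voi} carried Theorem~\ref{th:ms} over to locally convex
spaces, still assuming that $P(h)$ has a relative algebraic interior point.
Some assumption beyond~\eqref{eq:basic} is needed. Indeed, under Rockafellar's
qualification condition a sum of two maximal monotone operators has the form
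$T_h$ with $h$ as in~\eqref{eq:basic}, by the conjugation formula for partial
inf-convolutions in~\cite{SZ}. Yang~\cite{Yang} recently found such sums which
are not maximal; see also Bo\c t~\cite{Bot}. This leaves the following question:
\begin{quotation}
\noindent
How large must $P(h)$ be in order that \eqref{eq:basic} imply the maximality of
$T_h$?
\end{quotation}

Our main result, Theorem~\ref{th:main}, shows that it suffices for $P(h)$ to be
\emph{ample} in the sense of Definition~\ref{df:ample}. It contains
Theorems~\ref{th:bs}, \ref{th:ni} and~\ref{th:ms}. Ample sets may have no
relative algebraic interior point, even after a weakly compact convex set is
added to them. The reduction to finite dimensions used in~\cite{MS} is then
unavailable, and we minimize a nonconvex function instead.

In a classical family of spaces the new condition is also necessary. Recall
that $X$ is an \emph{$L^1$-predual} if $X^*$ is isometric to an $L^1$ space;
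examples are $C(K)$, $c_0$ and $L^\infty$. For a nonempty closed convex subset
$C$ of a separable $L^1$-predual, Theorem~\ref{th:exact} states that
\eqref{eq:basic} and $C\subset P(h)$ always imply maximality of $T_h$ if and
only if $C$ is ample, and that this happens if and only if
\begin{equation}\label{eq:span}
 X+\cone\widetilde C=X^{**}.
\end{equation}
Separability is not needed when $C$ is symmetric. The assumption on $X^*$
cannot be omitted: Proposition~\ref{pr:l1} shows that \eqref{eq:span} is not
sufficient in $\ell^1$. We do not know whether ampleness is necessary in every
Banach space.

\section{Basic results and notation}

We write $t^+:=\max\{t,0\}$ and $\sigma_B(p):=\sup_{x\in B}\inner{x}{p}$.
Besides textbook facts on Banach spaces, we use three standard tools.

\emph{Fenchel--Rockafellar duality}~\cite{Rock}. Let $f,g$ be proper convex
functions on a Banach space $E$, with $g$ finite and continuous at a point where
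$f$ is finite. Then $\inf(f+g)=\max_{w\in E^*}-f^*(w)-g^*(-w)$.

\emph{The minimax theorem}~\cite{Fan}. Let $K$ be compact convex and $V$ convex,
both nonempty. If $F:K\times V\to\R$ is affine and continuous in the first
variable and convex in the second, then $\inf_V\max_KF=\max_K\inf_VF$.

\emph{Ekeland's principle}~\cite{Eke}. If $f$ is proper, l.s.c.\ and bounded
below on $X$, and $\varepsilon>0$, then there is $\hat x$ with
$f(x)\geq f(\hat x)-\varepsilon\|x-\hat x\|$ for all $x\in X$.

If \eqref{eq:basic} holds, then $T_h$ is monotone: evaluate the convex function
$\J h$ at the midpoint of two points of $T_h$. For $a\in X\times X^*$, the
translate $h_a(z):=h(z+a)-[z,a]-\pi(a)$ of Mart\'\i nez-Legaz and
Svaiter~\cite{LS05} satisfies
\begin{equation}\label{eq:transl}
 (h_a-\pi)(z)=(h-\pi)(z+a),\qquad (\J h_a-\pi)(w)=(\J h-\pi)(w+a)
\end{equation}
for all $z\in X\times X^*$ and $w\in X^{**}\times X^*$.

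In the rest of this section $Z$ is a linear subspace with
$X\subset Z\subset X^{**}$, and $\omega$ is the topology $\sigma(X^*,Z)$.

\begin{definition}\label{df:ample}
A function $\Phi:X^*\to\R$ is \emph{$Z$-admissible} if it is Lipschitz,
positively homogeneous, and
\begin{equation}\label{eq:adm}
 \inf_V\Phi\leq\Phi(p)\quad\text{whenever $V\subset X^*$ is convex and }
 p\in\cl_\omega V.
\end{equation}
A set $C\subset X$ is \emph{$Z$-ample} if every increasing sequence of nonempty
bounded convex sets covering $C$ has a term $B$ such that
\begin{equation}\label{eq:ample}
 \|p\|\leq M\sigma_B(p)+\Phi(p),\qquad\forall p\in X^*,
\end{equation}
for some $M>0$ and some $Z$-admissible $\Phi$. When $Z=X$ we simply say
\emph{admissible} and \emph{ample}.
\end{definition}

With $\Phi=0$, inequality~\eqref{eq:ample} says that $0$ is interior to $\cl B$.
Admissible functions need not be convex, and those used for $L^1$-preduals are
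not.

\begin{proposition}\label{pr:elem}
The following statements hold.
\begin{enumerate}
\item If $\Phi$ is $Z$-admissible, $t>0$ and $u\in X$, then $t\Phi$, $\Phi^+$
 and $\Phi+|\inner{u}{\cdot}|$ are $Z$-admissible. Translates and supersets of
 $Z$-ample sets are $Z$-ample.
\item A nonempty closed bounded convex set $B$ satisfying~\eqref{eq:ample} is
 $Z$-ample.
\item If $W\subset X$ is bounded and convex, $\widetilde W\subset Z$ and
 $\cone(C+W)=X$, then $C$ is $Z$-ample.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\Phi+|\inner{u}{\cdot}|$, apply~\eqref{eq:adm} to the intersection of $V$
with the $\omega$-open convex set
$\{q\mid|\inner{u}{q}|<|\inner{u}{p}|+\varepsilon\}$. The rest of item~1 is
then immediate.

Let $(B_n)$ be a covering of $B$ as in the definition. By Baire's theorem some
$\cl B_n$ contains a nonempty relatively open subset of $B$, and hence a set
$b+\theta(B-b)$ with $b\in B$ and $0<\theta<1$. Thus
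$\theta\sigma_B\leq\sigma_{B_n}+|\inner{b}{\cdot}|$, which gives item~2.

In item~3, a covering $(B_n)$ of $C$ satisfies $X=\bigcup_nn(B_n+W)$. So some
$\cl(B_n+W)$ contains a ball $b+rB_X$ with $r>0$, and
$r\|\cdot\|\leq\sigma_{B_n}+\sigma_W+|\inner{b}{\cdot}|$. Finally, $\sigma_W$ is
$Z$-admissible: for $V$ and $p$ as in~\eqref{eq:adm}, the minimax theorem gives
\[
 \inf_V\sigma_W=\max_{y\in\widetilde W}\inf_{q\in V}\inner{y}{q}
 \leq\max_{y\in\widetilde W}\inner{y}{p}=\sigma_W(p).\qedhere
\]
\end{proof}

The next three propositions are proved in the appendices. The first is the
duality estimate behind Theorem~\ref{th:main}. It refines the use of Fenchel
duality with a quadratic perturbation found in~\cite{SZ,MS08,VZ}.

\begin{proposition}\label{pr:dual}
Let $h\geq\pi$ be proper and convex, with $\J h\geq\pi$ on $Z\times X^*$. Let
$\phi:X^*\to\R$ be convex with $0\leq\phi\leq\|\cdot\|$, and let
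$\bar z=(\bar x,\bar p)\in X\times X^*$. For $z=(x,q)$ put
\[
 \ell(z):=\pi(\bar z)-[\bar z,z],\qquad
 g(z):=\tfrac14\|x\|^2+\tfrac14\phi(q)^2,\qquad N:=\max\{\ell,g\}.
\]
Suppose that $e:=h(\bar z)+N(\bar z)\in(0,\infty)$, and let
$\kappa:=\sqrt e/20$. Then, for every finite-dimensional subspace $F\subset Z$,
with annihilator $F^\perp\subset X^*$,
\[
 \inf\{h(x,q+\xi)+N(x,q)+\kappa\|x-\bar x\|\mid
 x\in X,\ q\in X^*,\ \xi\in F^\perp\}<e/2.
\]
\end{proposition}

The second provides ample sets which are not covered by item~3 above.

\begin{proposition}\label{pr:predual}
Let $X$ be an $L^1$-predual and let $C\subset X$ be nonempty, closed and convex.
Assume that $X$ is separable or that $C=-C$. If \eqref{eq:span} holds, then $C$
is ample.
\end{proposition}

The third will produce functions with $T_h=\emptyset$. Let $\Delta$ be the set
of nonnegative arrays $\mu=(\mu_{m,k})_{1\leq m\leq k}$ whose row sums
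$|\mu_m|:=\sum_k\mu_{m,k}$ are at most $1$, and let $e_{m,k}$ be the unit
arrays.

\begin{proposition}\label{pr:rows}
Let $f_{m,k}\in X^*$, $1\leq m\leq k$, satisfy
\begin{equation}\label{eq:limsup}
 \limsup_{k\to\infty}\inner{y}{f_{m,k}}\geq0,\qquad\forall y\in X,\ m\geq1.
\end{equation}
Let $\M\subset\Delta$ be a nonempty convex set of finitely supported arrays, and
put $f(\mu):=\sum\mu_{m,k}f_{m,k}$. There is a proper convex l.s.c.\ function
$h\geq\pi$ such that
\[
 P(h)\supset\{x\in X\mid\sup\nolimits_{\mu\in\M}\inner{x}{f(\mu)}<\infty\}
\]
and with the following property. If $(y,q)\in X\times X^*$ and
$\J h(y,q)\leq\inner{y}{q}$, then there are a net $(\nu^\alpha)$ in $\M$ and
$\nu\in\Delta$ such that
\begin{enumerate}
\item $f(\nu^\alpha)\to q$ in the weak-star topology;
\item $\nu^\alpha_{m,k}\to\nu_{m,k}$ and $|\nu^\alpha_m|\to|\nu_m|$ for all
 $m\leq k$;
\item there are no $m$ and $\varepsilon>0$ such that, for each $k\geq m$, the
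 array $\nu^\alpha+\varepsilon e_{m,k}$ belongs to $\M$ for all sufficiently
 large $\alpha$.
\end{enumerate}
\end{proposition}

\section{Main results}

For a closed subspace $Y$ of $X$, we identify $Y^{**}$ with
$\widetilde Y\subset X^{**}$. The principal case of the next theorem is $Z=Y$,
in which nothing beyond~\eqref{eq:basic} is required of the conjugate.

\begin{theorem}\label{th:main}
Let $Y$ be a closed subspace of $X$ and let $Z$ be a linear subspace with
$Y\subset Z\subset Y^{**}$. Let $h$ be a proper convex function on $X\times X^*$
which satisfies~\eqref{eq:basic} and $\J h\geq\pi$ on $Z\times X^*$. If $P(h)$
is a $Z$-ample subset of the Banach space $Y$, then $T_h$ is maximal monotone
and $\J h\in\F_{T_h}$.
\end{theorem}

\begin{proof}
Only maximality needs a proof, since $T_h$ is monotone and $\J h$ is convex and
l.s.c.

\medskip\noindent\emph{Step 1: reductions.}
Define $f(y,q):=\inf\{h(y,p)\mid p|_Y=q\}$ on $Y\times Y^*$. This function is
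proper and convex, $f\geq\pi$, $P(f)=P(h)$, and $\J f(y,p|_Y)=\J h(y,p)$ for
$y\in Y^{**}$. For $x\in X$ the function $\J h(x,\cdot)$ is invariant under
translations by $Y^\perp$ and majorizes $\inner{x}{\cdot}$. It is therefore
identically $+\infty$ if $x\notin Y$, and
\[
 T_h=\{(y,p)\in Y\times X^*\mid(y,p|_Y)\in T_f\}.
\]
Suppose that $T_f$ is maximal and that $(x,p)$ is monotonically related to
$T_h$. Invariance under $Y^\perp$ gives $x\in Y$, and then $(x,p|_Y)\in T_f$. So
we may assume that $Y=X$.

By~\eqref{eq:transl} it suffices to show that $0\in T_h(0)$ under the assumption
\begin{equation}\label{eq:related}
 \pi(z)\geq0,\qquad\forall z\in T_h.
\end{equation}
As in~\cite{MS}, we use that $T_h(0)=\{p\mid\J h(0,p)\leq0\}$ is convex and
weak-star closed. By the separation theorem, it is enough to fix $u\in X$ and
find $\hat p\in T_h(0)$ with $\inner{u}{\hat p}=0$.

\medskip\noindent\emph{Step 2: a priori bounds.}
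The bounded convex sets
\[
 B_n:=\{b\in X\mid\max\{\|b\|,\|b^*\|,h(b,b^*)\}\leq n
 \text{ for some }b^*\in X^*\}
\]
increase to $P(h)$, so some nonempty $B_n$ satisfies~\eqref{eq:ample}. Take
$b\in B_n$, a corresponding pair $\mathbf b=(b,b^*)$, a point $z=(x,p)$ with
$h(z)<\infty$, and $0<\tau\leq1/2$. Since $h$ is convex and $h\geq\pi$,
\[
 (1-\tau)h(\mathbf b)+\tau h(z)\geq
 (1-\tau)^2\pi(\mathbf b)+\tau(1-\tau)[\mathbf b,z]+\tau^2\pi(z).
\]
Dividing by $\tau(1-\tau)$ and taking the supremum over $b$, we get
\[
 \sigma_{B_n}(p)\leq(n+n^2)/\tau+2h(z)^++n\|x\|+2\tau\|x\|\|p\|.
\]
Choose $\tau=1/(2+4M\|x\|)$ and insert this in~\eqref{eq:ample}. The last term
contributes at most $\|p\|/2$. Hence, after replacing $\Phi$ by $\Phi^+$, there
is a constant $K$ such that
\begin{equation}\label{eq:apriori}
 \|p\|\leq K\big(1+\|x\|+h(x,p)^++\Phi(p)\big),\qquad
 \forall(x,p)\in X\times X^*.
\end{equation}
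Now replace $\Phi$ by $c(\Phi+|\inner{u}{\cdot}|)$ with $c>0$ small, and enlarge
$K$. Then \eqref{eq:apriori} still holds, $\Phi$ is $Z$-admissible and
$1$-Lipschitz, and $\Phi\geq c|\inner{u}{\cdot}|$.

For every $\beta>0$ there is $R(\beta)$ such that, for $\rho\geq0$,
\begin{equation}\label{eq:bound}
 \left.\begin{array}{r}
 h(x,p)+\frac14\|x\|^2+\frac14\rho^2\leq\beta\\[.3em]
 \Phi(p)\leq\rho+\beta
 \end{array}\right\}
 \ \Longrightarrow\ \|x\|,\ \|p\|,\ \rho\leq R(\beta).
\end{equation}
Indeed, \eqref{eq:apriori} gives $\|p\|\leq K(1+2\beta+\|x\|+\rho)$. Moreover
$h$ has a continuous affine minorant, because its l.s.c.\ closure majorizes
$\pi$. Thus $\|x\|^2+\rho^2$ is bounded above by a fixed affine function of
$\|x\|+\rho$, and \eqref{eq:bound} follows.

In particular, the nonnegative function
\[
 \Psi(x,p):=h(x,p)+
 \max\Big\{-\inner{x}{p},\ \tfrac14\|x\|^2+\tfrac14\Phi(p)^2\Big\}
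\]
has bounded sublevel sets.

\medskip\noindent\emph{Step 3: descent.}
We claim that for every $\beta>0$ there is $L$ such that, if
$\bar z=(\bar x,\bar p)$, $e:=\Psi(\bar z)\in(0,\beta]$ and $0<t<1$, then
\begin{equation}\label{eq:descent}
 \inf_{(x,p)}\Big\{\Psi(x,p)+\frac{\sqrt e}{20}\|x-\bar x\|\Big\}
 \leq\Big(1-\frac t2\Big)e+Lt^2.
\end{equation}

The function
$\phi(q):=\min_{0\leq\lambda\leq1}\{\lambda\Phi(\bar p)+\|q-\lambda\bar p\|\}$
is convex, and it satisfies $\Phi\leq\phi\leq\|\cdot\|$ and
$\phi(\bar p)=\Phi(\bar p)$. So Proposition~\ref{pr:dual} applies with this $e$;
let $\ell$ and $\kappa$ be as there. For
$a=(x,p,\xi,\lambda)\in X\times X^*\times X^*\times[0,1]$ put
\[
 \rho(a):=\lambda\Phi(\bar p)+\|p-\xi-\lambda\bar p\|,
\]
and let $G$ be the convex set of those $a$ for which
\begin{equation}\label{eq:G}
 h(x,p)+\max\Big\{\ell(x,p),\ \tfrac14\|x\|^2+\tfrac14\rho(a)^2\Big\}
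 +\kappa\|x-\bar x\|<e/2.
\end{equation}
If $\bar x\in F$ and $\xi\in F^\perp$, then $\ell(x,q+\xi)=\ell(x,q)$. By
Proposition~\ref{pr:dual}, therefore, $0$ is in the $\omega$-closure of the set
of $\xi$-components of elements of $G$.

We use admissibility twice, first to pass to a bounded part of $G$. Let $U$ be a
convex $\omega$-open neighbourhood of $0$. The $\xi$-components lying in $U$
form a convex set with $0$ in its $\omega$-closure. By~\eqref{eq:adm}, some
$a\in G$ has $\xi\in U$ and $\Phi(\xi)\leq1$. For this $a$,
\[
 \Phi(p)\leq1+\|p-\xi\|\leq1+\rho(a)+\|\bar p\|\leq\rho(a)+1+R(\beta).
\]
By~\eqref{eq:bound}, $a$ belongs to the convex set
\[
 G':=\{a\in G\mid\|x\|,\ \|p\|,\ \rho(a)\leq R'\},\qquad
 R':=R(\beta+1+R(\beta)).
\]
Since $U$ was arbitrary, $G'$ contains a net along which $\xi\to0$ for $\omega$
and $\lambda$ converges to some $\lambda_0\in[0,1]$.

Next fix $\eta>0$. The convex set
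\[
 \{(1-t+t\lambda)\bar p+t\xi\mid a\in G',\ \lambda>\lambda_0-\eta\}
\]
has $(1-t+t\lambda_0)\bar p$ in its $\omega$-closure. By~\eqref{eq:adm} and
homogeneity there is $a=(x,p,\xi,\lambda)\in G'$ such that
\[
 \Phi\big((1-t+t\lambda)\bar p+t\xi\big)
 \leq(1-t+t\lambda)\Phi(\bar p)+\eta(1+\Phi(\bar p)).
\]
Let $z:=(x,p)$ and $z_t=(x_t,p_t):=(1-t)\bar z+tz$. As $\Phi$ is $1$-Lipschitz,
\[
 0\leq\Phi(p_t)\leq(1-t)\Phi(\bar p)+t\rho(a)+\eta(1+\Phi(\bar p)).
\]
Since $\rho(a)\leq R'$, this gives
$\Phi(p_t)^2\leq(1-t)\Phi(\bar p)^2+t\rho(a)^2+O(\eta)$. Also, with
$L:=(R'+R(\beta))^2$,
\[
 -\pi(z_t)=\ell(z_t)-t^2\pi(z-\bar z)\leq-(1-t)\pi(\bar z)+t\ell(z)+Lt^2.
\]
These two estimates, the convexity of $h$ and of $\|\cdot\|^2$, and
\eqref{eq:G} yield
\[
 \Psi(z_t)+\kappa\|x_t-\bar x\|\leq(1-t)e+te/2+Lt^2+O(\eta).
\]
Letting $\eta\to0$ we obtain~\eqref{eq:descent}.

\medskip\noindent\emph{Step 4: a minimizing sequence.}
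Let $\psi$ be the l.s.c.\ closure of $x\mapsto\inf_p\Psi(x,p)$. Apply Ekeland's
principle to $\sqrt\psi$ with $\varepsilon=1/80$, and put $e:=\psi(\hat x)$.
From $s^2\geq e+2\sqrt e\,(s-\sqrt e)$ we deduce that
\begin{equation}\label{eq:eke}
 \Psi(x,p)\geq e-\frac{\sqrt e}{40}\|x-\hat x\|,\qquad
 \forall(x,p)\in X\times X^*.
\end{equation}
Choose $z_n=(x_n,p_n)$ with $x_n\to\hat x$ and $e_n:=\Psi(z_n)\to e$. Suppose
that $e>0$. For large $n$ we have $e/4\leq e_n\leq e+1$. Then \eqref{eq:eke} and
\eqref{eq:descent}, with $\bar z=z_n$ and $\beta=e+1$, give
\[
 e-\frac{\sqrt e}{40}\|x_n-\hat x\|\leq\Big(1-\frac t2\Big)e_n+Lt^2.
\]
In the limit, $e\leq2Lt$ for every $t\in(0,1)$, a contradiction. Thus $e=0$.

\medskip\noindent\emph{Step 5: conclusion.}
By Step~2 the sequence $(p_n)$ is bounded. Pass to a subnet converging weak-star
to some $\hat p$, and let $\hat z:=(\hat x,\hat p)$. Then
$\pi(z_n)\to\pi(\hat z)$. Since $0\leq h-\pi\leq\Psi$, also
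$h(z_n)\to\pi(\hat z)$. For $z$ with $h(z)<\infty$ and $0<t<1$, taking limits in
$th(z)+(1-t)h(z_n)\geq\pi(tz+(1-t)z_n)$ gives
\[
 h(z)+(1-t)\pi(\hat z)\geq t\pi(z)+(1-t)[z,\hat z].
\]
Letting $t\to0$ we find $\J h(\hat z)\leq\pi(\hat z)$, so that $\hat z\in T_h$.
Finally,
\[
 \pi(z_n)+\tfrac14\|x_n\|^2+\tfrac14c^2\inner{u}{p_n}^2\leq\Psi(z_n)\to0,
\]
while $\pi(\hat z)\geq0$ by~\eqref{eq:related}. Hence $\hat x=0$ and
$\inner{u}{\hat p}=0$, as required in Step~1.
\end{proof}

We first record a special case which involves no admissible functions.

\begin{corollary}\label{cr:W}
Let $W\subset X$ be nonempty, bounded and convex. Let $h\geq\pi$ be proper and
convex, with $\J h\geq\pi$ on $(X+\spn\widetilde W)\times X^*$. If
$\cone(P(h)+W)$ is a closed subspace of $X$, then $T_h$ is maximal monotone.
\end{corollary}

\begin{proof}
Call this subspace $Y$. There is $x_0\in P(h)$ with $-x_0\in W$. Replacing $h$
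by $h_{(x_0,0)}$ and $W$ by $W+x_0$, we may assume that $P(h)$ and $W$ contain
$0$, so that both lie in $Y$. Now use item~3 of Proposition~\ref{pr:elem} in $Y$
and Theorem~\ref{th:main}, with $Z=Y+\spn\widetilde W$.
\end{proof}

The choice $W=\{0\}$ is Theorem~\ref{th:ms}. A large ball gives
Theorem~\ref{th:ni}, and hence Theorem~\ref{th:bs}. For weakly compact $W$ the
inequalities required of $h$ are just~\eqref{eq:basic}.

The consequences of Theorem~\ref{th:ms} drawn in~\cite{MS} extend as well, by
essentially the same arguments.

\begin{corollary}\label{cr:closure}
Under the assumptions of Theorem~\ref{th:main}, the l.s.c.\ closure of $h$ in
the strong$\,\times\,$weak-star topology belongs to $\F_{T_h}$. If $g$ is
minimal among the proper convex functions majorizing $\pi$, and $P(g)$ is an
ample subset of a closed subspace of $X$, then $g$ is the Fitzpatrick function
of a maximal monotone operator.
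\end{corollary}

\begin{proof}
Regard $\J$ as acting on functions on $X\times X^*$. Since $\J h\in\F_{T_h}$ is
proper, the closure in question is $\J^2h$, which lies in $\F_{T_h}$
by~\cite{BS02}. A minimal $g$ satisfies $\J g\geq g$
by~\cite[Theorem 5]{LS08}, so Theorem~\ref{th:main} applies to it. Then
$g\geq\J^2g\geq\varphi_{T_g}\geq\pi$, and minimality gives $g=\varphi_{T_g}$.
\end{proof}

We turn to the converse of Theorem~\ref{th:main}.

\begin{theorem}\label{th:exact}
Let $C\subset X$ be nonempty, closed and convex. Assume that $X$ is separable or
that $C=-C$, and consider the following statements.
\begin{enumerate}
\item[(a)] $C$ is ample.
\item[(b)] $T_h$ is maximal monotone for every proper convex $h$ satisfying
 \eqref{eq:basic} and $C\subset P(h)$.
\item[(c)] $T_h\neq\emptyset$ for every proper convex l.s.c.\ $h$ satisfying
 \eqref{eq:basic} and $C\subset P(h)$.
\item[(d)] $X+\cone\widetilde C=X^{**}$.
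\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). If $X$ is an
$L^1$-predual, the four statements are equivalent.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is
trivial. For $L^1$-preduals, (d)$\Rightarrow$(a) is
Proposition~\ref{pr:predual}. It remains to show that (c) fails if (d) does.
Both statements are invariant under translations of $C$, so we assume $0\in C$;
in the symmetric case no translation is needed. Put $B:=C\cap B_X$ and
$D:=X+\widetilde B$.

There is $u\in X^{**}$ at positive distance from each of the sets $nD$,
$n\geq1$. Otherwise the norm closure of $D$ is absorbing, so it contains a ball
$rB_{X^{**}}$ by Baire's theorem. By successive approximation, every $v$ with
$\|v\|\leq r/2$ is then a sum $\sum_{i\geq1}2^{-i}(x_i+b_i)$ with $x_i\in X$ and
$b_i\in\widetilde B$. The series $\sum2^{-i}b_i$ converges in $\widetilde B$, so
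$\sum2^{-i}x_i$ converges in $X$ and $v\in D$. This would imply~(d).

Choose $\delta_m>0$ smaller than the distance from $u$ to $2^mD$. For a
finite-dimensional subspace $F\subset X$, separate $u$ from the weak-star closed
convex set $F+2^m\widetilde B+\delta_mB_{X^{**}}$. This gives $f\in X^*$ with
\begin{equation}\label{eq:sep}
 \inner{u}{f}>1,\qquad f|_F=0,\qquad\sigma_B(f)\leq2^{-m},\qquad
 \|f\|\leq1/\delta_m.
\end{equation}

We now build a triangular system in the manner of James~\cite{James}. Let
$(a_j)$ be dense in $X$ if $X$ is separable, and let $a_j=0$ otherwise. At stage
$k$, choose for each $m\leq k$ a functional $f'_{m,k}$
satisfying~\eqref{eq:sep} with $F=\spn\{a_j,u_j\mid j<k\}$. Then use Goldstine's
theorem to choose $u_k\in X$ with $\|u_k\|\leq\|u\|$ and
$\inner{u_k}{f'_{m,i}}>1$ for $m\leq i\leq k$.

If $X$ is separable, each sequence $(f'_{m,k})_k$ is weak-star null, and we put
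$f_{m,k}:=f'_{m,k}$. Otherwise $B=-B$, and we put $f_{m,k}:=f'_{m,k}-f'_m$,
where $f'_m$ is a weak-star cluster point of $(f'_{m,k})_k$. Note that $f'_m$
vanishes at every $u_j$. In both cases \eqref{eq:limsup} holds, and
\[
 \sigma_B(f_{m,k})\leq2^{1-m},\qquad
 \inner{u_j}{f_{m,k}}>1\ \text{ if }k\leq j,\qquad
 \inner{u_j}{f_{m,k}}=0\ \text{ if }k>j.
\]

Apply Proposition~\ref{pr:rows}, taking for $\M$ all the finitely supported
arrays in $\Delta$. Since $\sigma_B(f(\mu))\leq2$ on $\M$, we have
$P(h)\supset\cone B\supset C$. Suppose that $\J h(y,q)\leq\inner{y}{q}$ for some
$(y,q)\in X\times X^*$. Items~2 and~3 force $|\nu_m|=1$ for every $m$. By
items~1 and~2,
\[
 \|u\|\|q\|\geq\inner{u_j}{q}\geq\sum_{m\leq k\leq j}\nu_{m,k}\to\infty
 \qquad(j\to\infty),
\]
which is absurd. Thus $\J h>\pi$ on $X\times X^*$, so $h$
satisfies~\eqref{eq:basic} and $T_h=\emptyset$.
\end{proof}

\begin{corollary}\label{cr:sub}
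Let $E$ be a closed subspace of an $L^1$-predual $X$. Then $T_h$ is maximal
monotone for every proper convex $h$ satisfying~\eqref{eq:basic} such that
$P(h)$ contains a translate of $E$ if and only if $X/E$ is reflexive.
\end{corollary}

\begin{proof}
As $(X/E)^{**}=X^{**}/\widetilde E$, the quotient $X/E$ is reflexive exactly
when $X+\widetilde E=X^{**}$. Use Theorem~\ref{th:exact} and~\eqref{eq:transl}.
\end{proof}

For an example, let $X$ be $C[0,1]$ or $L^\infty[0,1]$, let $(r_n)$ be the
Rademacher functions, and define $Q:X\to\ell^2$ by $Qx:=(\int_0^1xr_n)_n$. By
Khintchine's inequality $Q^*$ is bounded below, so $Q$ is onto. Hence $\ker Q$
is ample, and so is $Q^{-1}(D)$ for \emph{every} nonempty convex set
$D\subset\ell^2$. In particular, the cone
\[
 C:=\Big\{x\in X\Bigm|\int_0^1xr_n\geq0\text{ for all }n\Big\}
\]
is ample. On the other hand, there is no nonempty weakly compact convex $W$ for
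which $\cone(C+W)$ is a subspace. Such a subspace would contain $C-C=X$, so
$\ell^2_++QW$ would be absorbing. By the Dunford--Pettis property of $X$, the
set $QW$ is norm compact. Thus $\ell^2_++QW$ would be closed and, by Baire's
theorem, a neighbourhood of $0$. This is impossible, because the infimum of the
$n$th coordinate over this set tends to $0$. So the domain condition of
Theorem~\ref{th:main} is strictly weaker than that of Theorem~\ref{th:ms}, even
if the latter is relaxed by translations and weakly compact perturbations.

The same quotient $\ell^2$ behaves differently over $\ell^1$.

\begin{proposition}\label{pr:l1}
There are a bounded linear surjection $Q:\ell^1\to\ell^2$ and a proper convex
l.s.c.\ function $h$ on $\ell^1\times\ell^\infty$ satisfying~\eqref{eq:basic},
such that $\ker Q\subset P(h)$ and $T_h=\emptyset$. In particular, (d) does not
imply (c) in Theorem~\ref{th:exact} when $X=\ell^1$.
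\end{proposition}

\begin{proof}
List all finitely supported rational vectors of $B_{\ell^2}$ as a sequence
$(a_i)$, inserting zeros so that $a_i(m)=0$ for $m>i$. Then $Qx:=\sum_ix_ia_i$
is a quotient map. Define $f_{m,k}\in\ell^\infty$ by $f_{m,k}(i):=a_i(m)$ for
$i\geq k$ and $f_{m,k}(i):=0$ for $i<k$. These functionals are weak-star null as
$k\to\infty$. For $\mu\in\Delta$ put
\[
 d_i(\mu):=\Big(\sum_{m\leq i}\Big(\sum_{k>i}\mu_{m,k}\Big)^2\Big)^{1/2}.
\]
Let $\M$ be the convex set of finitely supported $\mu\in\Delta$ with
$d_i(\mu)\leq1$ for all $i$, and let $h$ be given by Proposition~\ref{pr:rows}.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:delay}
 \Big|f(\mu)(i)-\sum_ma_i(m)|\mu_m|\Big|\leq d_i(\mu)\leq1,\qquad
 \forall\mu\in\M,\ i\geq1.
\end{equation}
Hence $\inner{x}{f(\mu)}\leq\|x\|$ for $x\in\ker Q$, and $\ker Q\subset P(h)$.

Suppose that $\J h(y,q)\leq\inner{y}{q}$ for some
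$(y,q)\in\ell^1\times\ell^\infty$, and take $(\nu^\alpha)$ and $\nu$ as in
Proposition~\ref{pr:rows}. Passing to the limit in~\eqref{eq:delay} gives
$\sum_ma_i(m)|\nu_m|\leq\|q\|+1$ for all $i$. Therefore
$\sum_m|\nu_m|^2<\infty$, and $d_i(\nu)\to0$ by dominated convergence. Choose
$m$ such that $|\nu_m|<1/2$ and $d_i(\nu)<1/2$ for all $i\geq m$.

Fix $k\geq m$. Adding $\frac12e_{m,k}$ to an array changes $d_i$ only for
$m\leq i<k$, and then by at most $1/2$. By item~2, $|\nu^\alpha_m|\to|\nu_m|$
and $d_i(\nu^\alpha)\to d_i(\nu)$ for each $i$. So
$\nu^\alpha+\frac12e_{m,k}\in\M$ for all large $\alpha$, contrary to item~3.
Thus $\J h>\pi$ on $\ell^1\times\ell^\infty$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{pr:dual}}

Let $m$ be the infimum in the statement. Clearly $m\leq e$, and we may assume
that $m\geq0$. The function
\[
 N_1(x,p):=\inf_{\xi\in F^\perp}N(x,p-\xi)+\kappa\|x-\bar x\|
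\]
is convex, nonnegative and bounded on bounded sets, hence continuous. By
Fenchel--Rockafellar duality, $m=-\J h(w)-\J N_1(-w)$ for some
$w\in X^{**}\times X^*$, and both terms are finite. Since $N_1$ is invariant
under translations by $\{0\}\times F^\perp$, the first component of $w$
annihilates $F^\perp$. So it lies in $F\subset Z$, and
$\gamma:=\J h(w)\geq\pi(w)$. Moreover,
\[
 m+\gamma\leq N(z)+\kappa\|x-\bar x\|+[z,w],\qquad
 \forall z=(x,q)\in X\times X^*.
\]
The minimax theorem on $[0,1]\times\kappa B_{X^*}$, with the weak-star topology,
now gives $\theta\in[0,1]$ and $v\in\kappa B_{X^*}$ such that, for all $z$,
\begin{equation}\label{eq:A}
 m+\gamma\leq A(z):=(1-\theta)\ell(z)+\theta g(z)+\inner{x-\bar x}{v}+[z,w].
\end{equation}
Put
\[
 d=(d_1,d_2):=w+(0,v)-(1-\theta)\bar z,\qquad
 \|d\|^2:=\|d_1\|^2+\|d_2\|^2,\qquad r:=\theta\|\bar x\|.
\]
Then
\[
 A(z)=(1-\theta)\pi(\bar z)-\inner{\bar x}{v}+\theta g(z)+[z,d].
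\]

By~\eqref{eq:A}, $I:=\inf_z\{\theta g(z)+[z,d]\}$ is finite. From
$g(x,q)\leq\frac14\|x\|^2+\frac14\|q\|^2$ we get $\theta I\leq-\|d\|^2$; if
$\theta=0$, this holds because finiteness of $I$ forces $d=0$. Also
$I\leq\theta g(\bar z)+[\bar z,d]$. Therefore
\[
 I=\theta I+(1-\theta)I
 \leq-\|d\|^2+\theta(1-\theta)g(\bar z)+(1-\theta)[\bar z,d].
\]
On the other hand,
\[
 \gamma\geq\pi(w)=(1-\theta)^2\pi(\bar z)+(1-\theta)[\bar z,d]+\pi(d)
 -\inner{(1-\theta)\bar x+d_1}{v}.
\]
Insert both estimates in~\eqref{eq:A}. Since
$\pi(\bar z)+g(\bar z)\leq e$ and $|\pi(d)|\leq\frac12\|d\|^2$, we obtain
\begin{align}
 m&\leq\theta(1-\theta)\big(\pi(\bar z)+g(\bar z)\big)-\|d\|^2-\pi(d)
 +\inner{d_1-\theta\bar x}{v}\nonumber\\
 &\leq e/4-\tfrac12\|d\|^2+\kappa(\|d\|+r).\label{eq:m}
\end{align}

To estimate $r$, note that $A(\bar z)\leq N(\bar z)+[\bar z,w]\leq e+\gamma$.
Using~\eqref{eq:A} at $z=(0,\bar p)$,
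\[
 0\leq m\leq e+A(0,\bar p)-A(\bar z)
 \leq e-\tfrac\theta4\|\bar x\|^2+\|\bar x\|\|d\|.
\]
Multiplication by $4\theta$ gives $r^2\leq4e+4r\|d\|$, whence
$r\leq4\|d\|+2\sqrt e$. By~\eqref{eq:m},
\[
 m\leq\frac e4-\frac12\|d\|^2+5\kappa\|d\|+2\kappa\sqrt e
 \leq\frac e4+\frac{25}2\kappa^2+2\kappa\sqrt e
 =\Big(\frac14+\frac1{32}+\frac1{10}\Big)e<\frac e2.
\]
This completes the proof.\qed

\section{Proof of Proposition~\ref{pr:predual}}

Write $X^*=L^1(\Omega)$, where the measure space is chosen, as it always can be,
so that $X^{**}=L^\infty(\Omega)$. Elements of $X^{***}$ are then finitely
additive measures. We use the Yosida--Hewitt decomposition~\cite{YH}, in the
form that $L^1$ is a projection band in its bidual. Thus each element of
$X^{***}$ is a sum $a+\zeta$ with $a\in L^1$ and $|\zeta|\wedge f=0$ for all
$0\leq f\in L^1$. The latter condition means that
$\inf_E\{\int_Ef+|\zeta|(E^c)\}=0$, the infimum being over measurable sets.

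For $0\leq f\in L^1$ define
\[
 \Phi_f(p):=\inf\Big\{\int_{A^c}|p|-\int_A|p|\Bigm|
 A\text{ measurable},\ \int_Af<1\Big\}.
\]
This function is positively homogeneous and $1$-Lipschitz. Steps~2 and~3 below
are related to the description of tauberian operators on $L^1$ by Gonz\'alez
and Mart\'\i nez-Abej\'on~\cite{GM}.

\medskip\noindent\emph{Step 1: $\Phi_f$ is admissible.}
First let $V$ be bounded and convex, with $p$ in its weak-star closure. By
compactness, the $\sigma(X^{***},X^{**})$-closure of $V$ contains an element
$a+\zeta$, decomposed as above, whose restriction to $X$ is $p$. Fix $A$ with
$\int_Af<1$, and let $0<\varepsilon<1-\int_Af$. Choose a measurable set $E$ and
$x\in B_X$ such that
\[
 \int_E(f+|a|)<\varepsilon,\qquad|\zeta|(E^c)<\varepsilon,\qquad
 \inner{x}{p-a}>\|p-a\|-\varepsilon.
\]
The convex set $V':=\{q\in V\mid\inner{x}{q-a}>\|p-a\|-\varepsilon\}$ still has
$a+\zeta$ in its $\sigma(X^{***},X^{**})$-closure. By the minimax theorem,
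\[
 \inf_{q\in V'}\int_{E^c}|q-a|
 =\max_{v\in B_{L^\infty}}\inf_{q\in V'}\int_{E^c}v(q-a)
 \leq|\zeta|(E^c)<\varepsilon.
\]
Take $q\in V'$ with $\int_{E^c}|q-a|<\varepsilon$. Then
$\int_E|q|\geq\|q-a\|-2\varepsilon\geq\|p-a\|-3\varepsilon$. Let $\chi$ be $-1$
on $A$ and $1$ on $A^c$. Since $\int_{A\cup E}f<1$,
\[
 \Phi_f(q)\leq\int_{E^c}\chi|q|-\int_E|q|
 \leq\int\chi|a|-\|p-a\|+5\varepsilon\leq\int\chi|p|+5\varepsilon.
\]
Letting $\varepsilon\to0$ and taking the infimum over $A$, we
obtain~\eqref{eq:adm} for bounded $V$.

Now let $V$ be any nonempty convex set with $t:=\inf_V\Phi_f>-\infty$. By Zorn's
lemma, $V$ lies in a maximal convex subset $V_1$ of $\{\Phi_f\geq t\}$. The union
of the weak-star closures of the sets $V_1\cap nB_{X^*}$ is convex and, by the
bounded case, lies in $\{\Phi_f\geq t\}$. So it equals $V_1$. By the
Krein--\v Smulian theorem $V_1$ is weak-star closed, and \eqref{eq:adm} follows.

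\medskip\noindent\emph{Step 2: a compactness property.}
We may assume that $0\in C$ and that every $p\in X^*$ which is nonpositive on
$C$ vanishes on $C$. This is automatic if $C=-C$. If $X$ is separable, take
$(c_i)$ dense in $C$ and $t_i>0$ with $\sum t_i=1$ and
$\sum t_i\|c_i\|<\infty$, and translate $\sum t_ic_i$ to the origin.

Let $B:=C\cap B_X$. By Fenchel--Rockafellar duality,
$\sigma_B(p)=\min_q\{\sigma_C(p-q)+\|q\|\}$. Hence $\inner{c}{p}\leq\sigma_B(p)$
for all $c\in\widetilde C\cap B_{X^{**}}$.

We claim that a bounded sequence $(p_n)$ with $\sigma_B(p_n)\to0$ is relatively
weakly compact. By the Eberlein--\v Smulian theorem, it suffices to show that
each weak-star convergent subnet $p_\alpha\to p$ converges weakly. By lower
semicontinuity $\sigma_B(p)=0$, so $p$ vanishes on $C$ and on $\widetilde C$.
By~\eqref{eq:span}, every $v\in X^{**}$ can be written as $x+\lambda c$ with
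$x\in X$, $\lambda>0$ and $c\in\widetilde C\cap B_{X^{**}}$. Thus
\[
 \limsup_\alpha\inner{v}{p_\alpha-p}\leq\lambda\lim_\alpha\sigma_B(p_\alpha)=0.
\]
Applying this to $v$ and to $-v$ proves the claim.

\medskip\noindent\emph{Step 3: conclusion.}
By Step~1 and Proposition~\ref{pr:elem}, it suffices to find $f$ and $M$ with
$\|\cdot\|\leq M(\sigma_B+\Phi_f^+)$. If there are none, we can choose unit
vectors $p_n$ inductively so that
\[
 \sigma_B(p_n)+\Phi_{f_n}^+(p_n)<\frac1{n+1},\qquad
 f_n:=n\sum_{j<n}|p_j|.
\]
Then there are sets $A_n$ with $\int_{A_n}f_n<1$ and $\int_{A_n}|p_n|>1/4$. The
function $f:=\sum_j2^{-j}|p_j|$ satisfies $\int_{A_n}f\leq1/n+2^{1-n}\to0$. By
Step~2 and the Dunford--Pettis criterion, the functions $p_n/f$ are uniformly
integrable for the finite measure with density $f$. Hence
$\int_{A_n}|p_n|\to0$, a contradiction.\qed

\section{Proof of Proposition~\ref{pr:rows}}

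We place in each row a copy of the skew form of Gossez~\cite{Gos}. The use of
infinitely many triangular blocks, whose sums cannot all be realized by one
continuous functional, also underlies the examples in~\cite{Yang,Bot}. For
$\nu,\mu\in\Delta$ let
\[
 S(\nu,\mu):=\sum_m2^{-m}\Big(2|\nu_m|-2|\mu_m|
 +\sum_{j,k}\sgn(k-j)\,\nu_{m,j}\,\mu_{m,k}\Big).
\]
This function is affine in each variable, $S(\nu,\mu)=-S(\mu,\nu)$ and
$|S|\leq3$. Define
\[
 h_0(x,p):=\inf_{\mu\in\M,\ f(\mu)=p}\ \sup_{\nu\in\M}\,
 \{\inner{x}{f(\nu)}+S(\nu,\mu)\}.
\]
The supremum is jointly convex in $(x,\mu)$, so $h_0$ is convex. Taking
$\nu=\mu$ shows that $h_0\geq\pi$. The set $P(h_0)$ consists of those $x$ for
which $\sup_{\nu\in\M}\inner{x}{f(\nu)}<\infty$; in particular it contains $0$.
Let $h$ be the l.s.c.\ closure of $h_0$. Then $h\geq\pi$, $P(h)\supset P(h_0)$
and $\J h=\J h_0$.

Suppose that $\J h(y,q)\leq\inner{y}{q}$, and put
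\[
 H(\nu;x,\mu):=\inner{x}{f(\nu)-q}+\inner{y}{q-f(\mu)}+S(\nu,\mu).
\]
Testing $\J h_0(y,q)$ at $(x,f(\mu))$ gives
\begin{equation}\label{eq:H}
 \sup_{\nu\in\M}H(\nu;x,\mu)\geq0,\qquad\forall(x,\mu)\in X\times\M.
\end{equation}
Note that $H$ is affine in $\nu$ and jointly affine in $(x,\mu)$.

Given $(x_1,\mu^1),\dots,(x_n,\mu^n)\in X\times\M$ and $\delta>0$, some
$\nu\in\M$ satisfies $H(\nu;x_i,\mu^i)>-\delta$ for all $i$. Otherwise the
convex set $\{(H(\nu;x_i,\mu^i))_i\mid\nu\in\M\}$ misses $(-\delta,\infty)^n$.
Separation in $\R^n$ then gives a convex combination $(x,\mu)$ of the given pairs
with $H(\cdot\,;x,\mu)\leq-\delta$ on $\M$, contrary to~\eqref{eq:H}.
Consequently there is a net $(\nu^\alpha)$ in $\M$ such that
\begin{equation}\label{eq:net}
 \liminf_\alpha H(\nu^\alpha;x,\mu)\geq0,\qquad\forall(x,\mu)\in X\times\M.
\end{equation}
Fix $\mu$, replace $x$ by $\pm nx$ and let $n\to\infty$. As $S$ is bounded, this
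gives item~1.

After passing to a subnet, there are $\nu\in\Delta$ and $\delta_m\in[0,1]$ such
that $\nu^\alpha_{m,k}\to\nu_{m,k}$ and $|\nu^\alpha_m|\to|\nu_m|+\delta_m$. For
$\mu\in\Delta$ we have $\sum_k\sgn(k-j)\mu_{m,k}\to-|\mu_m|$ as $j\to\infty$.
Therefore
\begin{equation}\label{eq:escape}
 \lim_\alpha S(\nu^\alpha,\mu)=S(\nu,\mu)+\sum_m2^{-m}\delta_m(2-|\mu_m|),
 \qquad\forall\mu\in\Delta.
\end{equation}
With $x=0$, inequality~\eqref{eq:net} becomes
\begin{equation}\label{eq:vi}
 \inner{y}{q-f(\mu)}+S(\nu,\mu)+\sum_m2^{-m}\delta_m(2-|\mu_m|)\geq0,\qquad
 \forall\mu\in\M.
\end{equation}
By~\eqref{eq:escape} and skew symmetry,
$S(\nu,\nu^\alpha)\to-\sum_m2^{-m}\delta_m(2-|\nu_m|)$. Taking $\mu=\nu^\alpha$
in~\eqref{eq:vi} and passing to the limit, we get
$-\sum_m2^{-m}\delta_m^2\geq0$. So every $\delta_m$ is zero. This proves item~2
and shows that $S(\nu,\nu^\alpha)\to0$.

Finally, suppose that $m$ and $\varepsilon$ violate item~3, and fix $k\geq m$.
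For large $\alpha$ we may take $\mu=\nu^\alpha+\varepsilon e_{m,k}$
in~\eqref{eq:vi}, and $S(\nu,\mu)\leq S(\nu,\nu^\alpha)-\varepsilon2^{-m}$. In
the limit, $\inner{y}{f_{m,k}}\leq-2^{-m}$. Since $k\geq m$ was arbitrary, this
contradicts~\eqref{eq:limsup}.\qed

\end{document}
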